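# NON-NEGATIVE SOURCE SEPARATION WITH TOTALLY NON-NEGATIVE MIXING: EXACT RANGE OF THE SOLUTIONS AND UNIQUENESS CONDITIONS FOR ANY NUMBER OF SOURCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Non-negativity seldom determines the sources of a linear mixture, and their range is known analytically only for two or three sources. We determine it for any number $p$ of sources when the data have rank $p$ and the mixing matrix is required to have non-negative minors. This requirement is met by every two-source problem after reordering, and by titrations, Gaussian elution peaks of common width and first-order reaction chains. Within this class, we prove that the range of each source is a convex polytope defined by explicit alternating sums, so that its exact band is given by linear programming. We also parametrize all the solutions of the class, characterize uniqueness within it, and single out a canonical solution. For bounded noise, under a rank condition on the first and last observations, we obtain guaranteed bands whose excess is at most proportional to a small noise level.

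## 1. INTRODUCTION

Let the rows $x_1,\dots,x_m$ of an $(m\times n)$ matrix $X$ be observed mixtures of $p$ unknown signals. Non-negative source separation seeks a decomposition

$$X=AS,\qquad A\ge0,\quad S\ge0. \tag{1}$$

The rows $s_1,\dots,s_p$ of $S$ are the sources, and the columns $a_1,\dots,a_p$ of $A$ are the mixing profiles. A pair satisfying (1) is called admissible. Usually many pairs are admissible, so the data determine only a range for each source.

For two sources this range is an interval [1, 2], and Moussaoui, Brie and Idier [1] derived from it a necessary and sufficient condition for uniqueness. For three sources there is a geometric construction [3, 4]. For more sources one uses local optimization [5] or numerical approximation in low dimension [6]; see the review in [7]. Likewise, the explicit uniqueness conditions for general $p$ are either sufficient [8] or necessary [1, 9]. The admissible set can be disconnected [10], deciding whether it is non-empty is NP-hard [11], and the cost of a general decision procedure has an exponent of order $p^2$ [12].

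We show that the two-source theory extends to every $p$ if one keeps a property that is automatic for $p=2$: the non-negativity of all the minors of $A$. Several standard experiments have this property, and using it requires no knowledge of their equations or parameters. The solution set is still defined by non-linear constraints. Our main result (Proposition 2) is that its projection on each source is an explicit polytope. For $p\ge3$ the property is an additional constraint, and we do not solve (1) without it.

The tools come from total positivity [13], in particular Whitney's elimination [14, 15] and the B-bases of Carnicer and Peña [16]. Section 2 states the problem. Section 3 gives the range, the uniqueness conditions and a preferable solution, with an example. Section 4 treats noisy observations and observations of unknown order.

## 2. PROBLEM STATEMENT

We assume throughout that $X$ has rank $p\ge2$, so that both factors in (1) have rank $p$. Three questions are raised in [1]: when the solution is unique, what its range is otherwise, and whether one solution is preferable to the others. We address them for the following solutions.

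### 2.1. Definitions

**Definition 1** *A matrix is totally non-negative (TN) if all its minors are non-negative. An admissible pair $(A,S)$ is a sequential solution if $A$ is TN.*

Products of TN matrices are TN, by the Cauchy–Binet formula. The definition asks for no zeros in the sources and no statistical independence.

**Definition 2** *A solution is normalized if each source has unit sum. The range $\mathcal R_i$ is the set of the $i$-th sources of all normalized sequential solutions. Its band at sample $k$ is $\{s(k):s\in\mathcal R_i\}$.*

### 2.2. Scale and Ordering Indeterminacies

We identify $(A,S)$ with $(AD,D^{-1}S)$ for every positive diagonal $D$. No ordering indeterminacy remains. Any two columns of a TN matrix of rank $p$ contain a positive minor of order two, so their order cannot be reversed.

### 2.3. Mixtures Covered by the Definition

*(E1) Every two-source problem.* The non-zero observations, scaled to unit sum, lie on a segment. Number them along it. In any admissible pair the normalized sources are the ends of a segment containing this one, so their proportions are monotone. Hence $A$ is TN, possibly after exchanging the two sources.

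*(E2) Exponential families of profiles.* Let

$$a_{\ell j}=\gamma_\ell\,\beta_j\,\theta_\ell^{\mu_j},\qquad \gamma_\ell,\beta_j>0,\quad 0<\theta_1<\dots<\theta_m,\quad \mu_1<\dots<\mu_p. \tag{2}$$

All the minors of this generalized Vandermonde matrix are positive [13]. It describes stepwise equilibria in a titration ($\mu_j=j-1$), Gaussian peaks of common width, and exponential decays with distinct rates.

*(E3) First-order chains $1\rightleftharpoons2\rightleftharpoons\dots\rightleftharpoons p$, started from the first species.* Row $\ell$ of $A$ is $e_1^T\exp(\tau_\ell G)$, where $0\le\tau_1<\dots<\tau_m$ and $G$ is tridiagonal with non-negative off-diagonal entries. For $\tau\ge0$, $\exp(\tau G)$ is TN, being a limit of products of non-negative bidiagonal matrices. The matrix $A\exp(-\tau_1G)$ consists of the row $e_1^T$ above a matrix of the same type with $m-1$ rows. Placing $e_1^T$ above a TN matrix keeps it TN, so $A$ is TN by induction on $m$.

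In all these cases the true normalized source $s_i$ belongs to $\mathcal R_i$.

## 3. CASE OF NOISE-FREE DATA

### 3.1. Preliminaries

We use the elementary transformations of [1], restricted to neighbouring indices. For $|i-j|=1$ and $\lambda\ge0$, the matrix $T_{ij}(\lambda)=I+\lambda e_ie_j^T$ is TN. The *move* $(i,j,\lambda)$ replaces $(A,S)$ by $(AT_{ij}(\lambda),\,T_{ij}(-\lambda)S)$, that is,

$$s_i\leftarrow s_i-\lambda s_j,\qquad a_j\leftarrow a_j+\lambda a_i. \tag{3}$$

Applied to a sequential solution, it gives a sequential solution exactly when

$$0\le\lambda\le\rho(s_i,s_j):=\min_{k:\,s_j(k)>0}\frac{s_i(k)}{s_j(k)}. \tag{4}$$

For a matrix without zero columns, let $f_j$ and $g_j$ be the positions of the first and last non-zero entries of column $j$. We call the matrix a *staircase* if both sequences are strictly increasing.

The next two lemmas are known in substance: a TN staircase is the discrete B-basis of [16], and the reduction is that of [14, 15]. We prove them because we need the degenerate cases and a fixed order of the factors.

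**Lemma 1** *Let $A$ be TN without zero columns. Then $(f_j)$ and $(g_j)$ are non-decreasing. Moreover, $A$ is a staircase if and only if no two consecutive columns have nested supports.*

**Proof of Lemma 1** The minors of order two give, for $\ell<\ell'$ and $j<j'$,

$$a_{\ell j'}>0\ \text{ and }\ a_{\ell'j}>0\quad\Longrightarrow\quad a_{\ell j}>0\ \text{ and }\ a_{\ell'j'}>0. \tag{5}$$

This excludes $f_{j+1}<f_j$ and $g_{j+1}<g_j$.

Suppose that $f_j<\ell<g_j$ and $a_{\ell r}>0$. Apply (5) to rows $\ell,g_j$ if $r>j$, and to rows $f_j,\ell$ if $r<j$. In both cases $a_{\ell j}>0$. Thus the support of $a_j$ consists of the indices of the non-zero rows in $[f_j,g_j]$. Two consecutive supports are therefore nested exactly when $f_j=f_{j+1}$ or $g_j=g_{j+1}$. ∎

Let $(i_r,j_r)$, $r=1,\dots,N$, with $N=p(p-1)$, be the list

$$\begin{aligned}&(2,1);\quad(3,2),(2,1);\quad\dots;\quad(p,p-1),\dots,(2,1);\\&(p-1,p);\quad(p-2,p-1),(p-1,p);\quad\dots;\quad(1,2),\dots,(p-1,p).\end{aligned} \tag{6}$$

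**Lemma 2** *A subspace of $\mathbb R^m$ has at most one staircase basis, up to the scale of its vectors. Every $(m\times p)$ TN matrix $A$ of rank $p$ can be written*

$$A=B\,T_{i_1j_1}(\lambda_1)\cdots T_{i_Nj_N}(\lambda_N), \tag{7}$$

*where $B$ is a TN staircase and all $\lambda_r\ge0$.*

**Proof of Lemma 2** Let $B$ be a staircase, and let $u,u'$ be the first and last indices of the support of a vector $c\neq0$. The support of $Bc$ starts at $f_u$ and ends at $g_{u'}$. Hence the subspace determines the $f_j$ and the $g_j$. Its only vectors supported in $[f_j,g_j]$ are the multiples of column $b_j$. This proves the first claim.

*A test for total non-negativity.* A matrix $M$ of full column rank is TN as soon as its minors on consecutive columns are non-negative. To see this, let $H=(\varepsilon^{(k-\ell)^2})_{k,\ell\le m}$ with $0<\varepsilon<1$, which has the form (2). By Cauchy–Binet and the rank assumption, the minors of $HM$ on consecutive columns are positive. Fekete's criterion [13] states that all the minors of a matrix are positive if those on consecutive rows and consecutive columns are. Apply it to $HM$ and let $\varepsilon\to0$.

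*One elimination.* Suppose that $f_j=f_{j+1}=\ell$ and that $f_r>\ell$ for $r>j+1$. Put $A'=AT_{j,j+1}(-\lambda)$ with $\lambda=a_{\ell,j+1}/a_{\ell j}$. Columns $j+1,\dots,p$ of $A'$ vanish in rows $1,\dots,\ell$.

Among the minors on consecutive columns, only those starting at column $j+1$ can change. Such a minor $\Delta$ of $A'$ is zero unless all its rows come after $\ell$. In that case, bordering it with row $\ell$ and column $j$ gives a minor equal to $a_{\ell j}\Delta$. The bordered minor is the same in $A'$ and in $A$, so $\Delta\ge0$. By the test, $A'$ is TN.

*The full reduction.* For $q=1,\dots,p-1$ in turn, set $\ell=f_q$ and go through $j=p-1,\dots,q$. Perform the elimination if $f_{j+1}=\ell$, and take $\lambda=0$ otherwise. Its hypotheses hold by Lemma 1 and the preceding steps. After stage $q$ we have $f_1<\dots<f_{q+1}$.

Then repeat the procedure with the orders of both rows and columns reversed, a reversal that preserves total non-negativity. This makes $(g_j)$ strictly increasing. It leaves $(f_j)$ unchanged, because each step subtracts from a column a multiple of the next one, whose support starts later. The result is a TN staircase $B$. Undoing the $N$ steps gives (7), in the order (6). ∎

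When the column space of $X$ has a staircase basis $B$, we choose the signs so that $b_j(f_j)>0$, and define $Y$ by

$$X=BY. \tag{8}$$

We call $(B,Y)$ the *canonical pair* and denote the rows of $Y$ by $y_1,\dots,y_p$. By the first paragraph of the proof, Gaussian elimination on $X$ finds this pair or shows that it does not exist.

### 3.2. Range of Sequential Solutions

**Proposition 1** *A matrix $X$ of rank $p$ has a sequential solution if and only if its canonical pair exists and is one. In that case the sequential solutions are, up to scale, exactly the pairs obtained from $(B,Y)$ by the $N$ moves (6), each parameter lying in the interval (4) computed from the current sources.*

**Proof 1** Moves satisfying (4) preserve sequential solutions. Conversely, let $(A,S)$ be sequential and apply Lemma 2. Conjugation by a positive diagonal matrix only rescales the parameter of $T_{ij}$. After rescaling $(A,S)$, we may thus assume that the staircase in (7) is the chosen $B$.

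Write $T_r$ for the $r$-th elementary factor. Then $B$ is TN and $Y=T_1\cdots T_NS\ge0$. After the first $r$ moves the source matrix is $T_{r+1}\cdots T_NS\ge0$, so every move satisfies (4). ∎

Total non-negativity can be tested in polynomial time [15]. The existence of a sequential solution for rational data can therefore be decided in polynomial time. The set of solutions is also path-connected: decrease $\lambda_N$ to zero, then $\lambda_{N-1}$, and so on.

In Proposition 1 each interval depends non-linearly on the earlier parameters, so the bands cannot be read from it. The next result eliminates these parameters. For signals $w_1,\dots,w_p$, define the alternating sums

$$P_h=\sum_{j\le h}(-1)^{h-j}w_j,\qquad Q_h=\sum_{j\ge h}(-1)^{j-h}w_j, \tag{9}$$

with $P_0=Q_{p+1}=0$. For a given $i$, consider the linear system

$$\begin{cases}P_h\ge0\ \text{ for }h<i,\qquad Q_h\ge0\ \text{ for }h>i,\\[2pt] s=\sum_{j=1}^p(-1)^{j-i}w_j\ge0,\qquad \sum_{k=1}^n s(k)=1.\end{cases} \tag{10}$$

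**Proposition 2 (main result)** *Let $X$ have rank $p$ and a sequential solution. A signal $s$ belongs to $\mathcal R_i$ if and only if (10) holds with $w_j=v_jy_j$ for some $v\in\mathbb R^p$.*

*Consequently $\mathcal R_i$ is a convex polytope. Each of its bands is an interval whose ends are the values of linear programs with $p$ unknowns, $pn$ inequalities and one equality.*

**Proof 2** *Necessity.* Every signal $z$ in the row space of $X$ has a unique expansion $z=\sum_jc_jy_j$. For $1\le h<p$, split it as $z=L_hz+U_hz$, where

$$L_hz=\sum_{j\le h}c_jy_j,\qquad U_hz=\sum_{j>h}c_jy_j.$$

Let $\mathcal K_i$ be the convex cone of the signals $z$ in the row space such that

$$(-1)^{i-h}L_hz\ge0\ \text{ for }h<i,\qquad(-1)^{h+1-i}U_hz\ge0\ \text{ for }h\ge i. \tag{11}$$

These cones have the following property:

$$z\in\mathcal K_j,\quad z\ge0,\quad|i-j|=1\quad\Longrightarrow\quad-z\in\mathcal K_i. \tag{12}$$

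Suppose first that $j=i+1$. For $h\ne i$, the inequality required of $-z$ in $\mathcal K_i$ is the one satisfied by $z$ in $\mathcal K_{i+1}$. For $h=i$ we need $U_iz\ge0$. We have

$$U_iz=z+(-L_iz),$$

and both terms are non-negative by assumption.

Suppose next that $j=i-1$. The inequalities again coincide for $h\ne i-1$. The remaining one is $L_{i-1}z\ge0$, which follows from $L_{i-1}z=z+(-U_{i-1}z)$. This proves (12).

We claim that every sequential solution has $s_i\in\mathcal K_i$ for all $i$. The canonical pair has this property, since all the expressions in (11) vanish at $z=y_i$. A move adds to $s_i$ a non-negative multiple of $-s_j$, where $s_j\ge0$ and $|i-j|=1$. By (12) it preserves the property. The claim follows from Proposition 1.

Now write a normalized source as $s_i=\sum_j(-1)^{j-i}v_jy_j$. The expressions in (11) equal $P_h$ for $h<i$ and $Q_{h+1}$ for $h\ge i$. Hence (10) holds.

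*Sufficiency.* Let $v$ satisfy (10). By (9),

$$v_jy_j=\begin{cases}P_j+P_{j-1},&j<i,\\ P_{i-1}+s+Q_{i+1},&j=i,\\ Q_j+Q_{j+1},&j>i.\end{cases} \tag{13}$$

All the terms on the right are non-negative, and each $y_j$ is non-negative and non-zero. So $v\ge0$ and $v_i>0$.

Starting from $(B,Y)$, we arrange that $v_js_j=P_j$ for $j=1,\dots,i-1$ in turn. For $j=1$ this already holds. If $v_j=0$, then $P_j=0$ by (13), and no move is needed. Otherwise the move $(j,j-1,v_{j-1}/v_j)$ replaces $y_j$ by

$$y_j-P_{j-1}/v_j=P_j/v_j\ge0.$$

In the same way we arrange that $v_js_j=Q_j$ for $j=p,\dots,i+1$.

Finally apply the moves $(i,i-1,v_{i-1}/v_i)$ and $(i,i+1,v_{i+1}/v_i)$, omitting a move whose index is out of range. The $i$-th source becomes $(s+Q_{i+1})/v_i$ and then $s/v_i$. All the sources stay non-negative, so the final pair is sequential and $s\in\mathcal R_i$.

Thus $\mathcal R_i$ is a linear image of a polyhedron. It lies in the unit simplex, so it is a polytope. ∎

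For $p=2$, the signals $y_1,y_2$ are the extreme observations. The range $\mathcal R_1$ consists of the normalized signals $y_1-\lambda y_2$ with $0\le\lambda\le\rho(y_1,y_2)$, which is the interval of [1, 2].

For any $p$, the proof builds a complete solution through any point of $\mathcal R_i$ with at most $p-1$ moves. The same linear programs decide whether a single source is determined when the others are not. This settles, for the sources of sequential solutions, the partial identifiability question studied in [7].

**Remark 1** If $Y=KS$, the coefficients of $L_hs_i$ in the basis $s_1,\dots,s_p$ are partial sums of Laplace expansions of $K$, divided by $\det K$. The inequalities (11) are thus related to the determinantal inequalities of Gantmacher and Krein and their extensions in [17].

### 3.3. Uniqueness Conditions

**Proposition 3** *Let $X$ have rank $p$. A sequential solution $(A,S)$ is the only sequential solution, up to scale, if and only if both of the following hold for every $j<p$:*

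*(U1) there exist $\ell,\ell'$ with $a_j(\ell)=0<a_{j+1}(\ell)$ and $a_{j+1}(\ell')=0<a_j(\ell')$;*

*(U2) there exist $k,k'$ with $s_j(k)=0<s_{j+1}(k)$ and $s_{j+1}(k')=0<s_j(k')$.*

**Proof 3** By Lemmas 1 and 2, (U1) holds for all $j$ exactly when $(A,S)$ is the canonical pair up to scale. By Proposition 1 this is necessary for uniqueness, so assume it.

Condition (U2) says that $\rho(s_j,s_{j+1})=\rho(s_{j+1},s_j)=0$. If it holds for all $j$, the successive intervals in Proposition 1 all reduce to $\{0\}$, and the solution is unique. If it fails, some move with $\lambda>0$ satisfies (4). That move is not a rescaling, because the sources are linearly independent. ∎

In other words, one applies the two-source criterion of [1] to each of the $p-1$ neighbouring pairs.

### 3.4. A Preferable Solution

**Proposition 4** *Let $X$ have rank $p$, let $(A,S)$ be a normalized sequential solution, and normalize the canonical pair. Then every $y_j$ lies in the convex hull of $s_1,\dots,s_p$, and*

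$$\det(YY^T)\le\det(SS^T). \tag{14}$$

*Equality holds if and only if $(A,S)=(B,Y)$, which happens if and only if $A$ satisfies (U1) for all $j$.*

**Proof 4** By Proposition 1, $Y=KS$, where $K$ is non-negative with a positive diagonal. The normalization makes the rows of $K$ sum to one, which proves the first claim.

Hadamard's inequality gives $|\det K|\le1$, and (14) follows. Equality requires every row of $K$ to be a coordinate vector, hence $K=I$. The last equivalence was shown in Proof 3. ∎

The canonical sources thus span a simplex contained in that of every other sequential solution. When the true mixing is TN and satisfies (U1), they are the true sources, even if these are strictly positive and strongly correlated. This agrees with the classical resolution of chromatographic peaks from their windows [18].

**Remark 2** Approximate recovery needs no zeros in either factor. For a titration, that is (2) with $\mu_j=j-1$, the staircase basis is

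$$b_j(\ell)=\gamma_\ell\prod_{r<j}(\theta_\ell-\theta_r)\prod_{r>m-p+j}(1-\theta_\ell/\theta_r).$$

Suppose that $\theta_{p-1}\le\varepsilon$ and $\theta_{m-p+2}\ge1/\varepsilon$. The coefficients of the polynomial in $\theta_\ell$ that multiplies $\gamma_\ell$ are then within $O(\varepsilon)$ of those of $\theta_\ell^{j-1}$. Hence $Y=(I+O(\varepsilon))\,\mathrm{Diag}(\beta_1,\dots,\beta_p)\,S$ as $\varepsilon\to0$, with a constant depending only on $p$. The $\theta_\ell$ need not be known to compute $Y$ up to scale.

### 3.5. Numerical Example

Take $p=3$ and the data

$$X=\begin{bmatrix}4&2&1&1\\5&5&4&2\\2&4&5&5\\1&1&2&4\end{bmatrix}=\begin{bmatrix}1&0&0\\1&1&0\\0&1&1\\0&0&1\end{bmatrix}\begin{bmatrix}4&2&1&1\\1&3&3&1\\1&1&2&4\end{bmatrix}=BY.$$

Condition (U2) fails, so there are other sequential solutions.

For $s\propto y_1-uy_2+u'y_3$, system (10) reduces to $0\le u'\le u/4$ and $3u-2u'\le1$. Hence $\mathcal R_1$ is the triangle with vertices

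$$\tfrac18(4,2,1,1),\qquad\tfrac1{16}(11,3,0,2),\qquad\tfrac1{56}(37,9,0,10).$$

For instance, its band at the first sample is $[1/2,\,11/16]$.

For $s\propto y_2-uy_1-u'y_3$, the system reduces to $u,u'\ge0$, $4u+u'\le1$ and $u+4u'\le1$. Hence $\mathcal R_2$ is the quadrilateral with vertices

$$\tfrac18(1,3,3,1),\qquad\tfrac1{24}(0,10,11,3),\qquad\tfrac12(0,1,1,0),\qquad\tfrac1{24}(3,11,10,0).$$

The range $\mathcal R_3$ is $\mathcal R_1$ with the samples reversed.

## 4. CASE OF NOISY OR UNORDERED DATA

### 4.1. Bounded Noise

Suppose that $p$ is known and that we observe $\hat X$, whose entries differ from those of $X$ by at most a known $\delta$. Define the polyhedral cones

$$\mathcal C_\ell=\{z:\ \exists\,\alpha\ge0,\ |z(k)-\alpha\hat x_\ell(k)|\le\alpha\delta\ \text{ for all }k\}.$$

Let $\mathcal Y_j$ be the cone of the signals $w$ that have both representations

$$w=\sum_{\ell=1}^{j}(-1)^{j-\ell}z_\ell=\sum_{\ell=j}^{p}(-1)^{\ell-j}z'_\ell,\qquad z_\ell\in\mathcal C_\ell,\quad z'_\ell\in\mathcal C_{m-p+\ell}. \tag{15}$$

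Let $\hat{\mathcal R}_i$ be the set of the signals $s$ that satisfy (10) for some $w_j\in\mathcal Y_j$. Its bands are computed from $\hat X$ and $\delta$ by linear programs with $O(p^2n)$ unknowns and constraints.

**Proposition 5** *Let $X$ have rank $p$ and a sequential solution. Assume that its first $p$ rows are linearly independent, and likewise its last $p$ rows. Then $\mathcal R_i\subseteq\hat{\mathcal R}_i$ for every $\delta\ge0$. Moreover, there are $c,\delta_0>0$, depending only on $X$, such that for $\delta\le\delta_0$ every point of $\hat{\mathcal R}_i$ is within $c\delta$ of $\mathcal R_i$.*

The assumption on the rows holds for all mixtures of the form (2).

**Proof 5** The assumption gives $f_j=j$ and $g_j=m-p+j$. The first $p$ rows of $B$ thus form an invertible lower triangular TN matrix. By Cramer's rule, entry $(j,\ell)$ of its inverse is zero or has the sign $(-1)^{j-\ell}$. Therefore

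$$y_j=\sum_{\ell\le j}(-1)^{j-\ell}\alpha_\ell x_\ell,\qquad\alpha_\ell\ge0,$$

and $\alpha_\ell x_\ell\in\mathcal C_\ell$. The last $p$ rows of $B$ form an upper triangular matrix and give the second representation in (15). So $y_j\in\mathcal Y_j$. Since $v\ge0$ by (13), Proposition 2 gives the inclusion.

For the second claim we use the maximum norm, and all constants depend only on $X$. Let $s\in\hat{\mathcal R}_i$ come from $w_1,\dots,w_p$. In the first representation of $w_j$ we have $\|z_\ell-\alpha_\ell x_\ell\|\le2\delta\alpha_\ell$ for some $\alpha_\ell\ge0$. The independence of $x_1,\dots,x_p$ gives a constant $\kappa>0$ with

$$\|w_j\|\ge(\kappa-2\delta)\sum_\ell\alpha_\ell.$$

For small $\delta$, the signal $w_j$ is therefore within $O(\delta\|w_j\|)$ of $\mathrm{span}(x_1,\dots,x_j)=\mathrm{span}(y_1,\dots,y_j)$. The second representation gives the same estimate for $\mathrm{span}(y_j,\dots,y_p)$. These two fixed subspaces meet in the line through $y_j$, so

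$$w_j=v_jy_j+O(\delta\|w_j\|)\quad\text{for some }v_j\in\mathbb R.$$

Let $M=\max_j\|w_j\|$. Then $s=\sum_j(-1)^{j-i}v_jy_j+O(\delta M)$. Since $\|s\|\le1$ and the $y_j$ are independent, $M=O(1+\delta M)$. Hence $M=O(1)$ for small $\delta$.

It follows that $v$ satisfies the linear system of Proposition 2 up to $O(\delta)$. Hoffman's theorem [19] states that the distance to the solution set of a fixed feasible linear system is at most a constant times the largest violation. So $v$ is within $O(\delta)$ of an exact solution, and $s$ is within $O(\delta)$ of $\mathcal R_i$. ∎

The constant $c$ may be large when the first or last observations are nearly dependent. One may then apply Proposition 5 to a better separated subset of the observations. Deleting rows preserves total non-negativity, so the resulting set still contains $\mathcal R_i$.

### 4.2. Unknown Order of the Observations

**Proposition 6** *Let $X$ have rank $p\ge3$ and $m\ge p+2$ rows, any $p$ of which are linearly independent. At most $2m$ orders of the rows admit a sequential solution, and for rational data they can be found in polynomial time. The range of the $i$-th source over all orders is thus a union of at most $2m$ polytopes given by Proposition 2.*

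**Proof 6** Consider an order with a sequential solution $(A,S)$. All the minors of order $p$ of $A$ are positive.

Take any $p+2$ observations, numbered in this order. Their linear dependencies form a plane. Write a basis of it as the columns of a $((p+2)\times2)$ matrix with rows $d_1,\dots,d_{p+2}$. By the identity between complementary minors of orthogonal subspaces, $(-1)^{\ell+\ell'}\det(d_\ell,d_{\ell'})$, for $\ell<\ell'$, is a fixed non-zero multiple of the minor of $A$ on the other $p$ chosen rows.

The vectors $(-1)^\ell d_\ell$ therefore turn in one direction, through a total angle less than $\pi$. So the lines $\mathbb Rd_\ell$, which are computed from $X$ alone, give the cyclic order of these observations up to reversal.

Fix three observations to choose a starting point and an orientation. Since $p+2\ge5$, any two observations can be compared within a set of $p+2$ that contains these three. This determines the cyclic order of all $m$ observations up to reversal. There remain $m$ starting points and two directions, each tested by Proposition 1. ∎

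## 5. CONCLUSION

For data of rank $p$ with totally non-negative mixing, the three questions of [1] have explicit answers for every $p$. The range of each source is the polytope (10), uniqueness is decided on neighbouring pairs, and a canonical solution of least volume is obtained by linear algebra. When the true mixing is TN, the ranges contain the true sources even if these are dependent and have no zeros, which is the situation left open at the end of [1].

Two limits remain. The mixing profiles are described by the parametrization of Proposition 1, but we have no linear description of their individual ranges. Also, under non-negativity alone and for $p\ge3$, our polytopes are in general only inner bounds on the range of admissible sources.
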